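# On Strongly Consistent Standard Errors for Harris Ergodic Chains and Strongly Mixing Sequences

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\pi$ be a probability distribution on a Polish space $\mathcal X$, let $g$ be a $\pi$-integrable real function, and suppose that $E_\pi g$ is wanted but cannot be computed directly. In Markov chain Monte Carlo (MCMC) one runs a chain $\Phi=\{X_0,X_1,\dots\}$ whose kernel $P$ leaves $\pi$ invariant, and reports $\bar g_n=n^{-1}\sum_{j=0}^{n-1}g(X_j)$. We call $\Phi$ *Harris ergodic* if it is aperiodic, irreducible and positive Harris recurrent. In that case the total variation distance $\|P^n(x,\cdot)-\pi\|$ tends to 0 for every $x$, and $\bar g_n\to E_\pi g$ with probability 1.

An error bar for $\bar g_n$ rests on a central limit theorem (CLT),

$$\sqrt n\,(\bar g_n-E_\pi g)\xrightarrow{d}\mathrm N(0,\gamma_g^2),\qquad 0\le\gamma_g<\infty, \tag{1}$$

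and on an estimate of $\gamma_g$. Users commonly watch the error bar and stop when it is short enough. Consistency in probability does not justify this [Glynn and Whitt, 1992], so one wants a strongly consistent estimate. Hobert, Jones, Presnell, and Rosenthal [2002] obtained one by cutting the path into independent tours. Writing $N_t$ for the length of the $t$th tour and $S_t$ for the sum of $g$ along it, their result reads as follows.

**Theorem 1.** *Let $\Phi$ be Harris ergodic with $P(x,\cdot)\ge s(x)Q(\cdot)$, where $Q$ is a probability measure, $s\ge0$ and $E_\pi s>0$. If $\Phi$ is geometrically ergodic and $E_\pi|g|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, then $N_t$ and $S_t$ have finite second moments. Consequently (1) holds, and if $\bar g$ is the average over the first $R$ tours, then $\sum_{t\le R}(S_t-\bar gN_t)^2/\sum_{t\le R}N_t\to\gamma_g^2$ with probability 1.*

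*Remark 1.* Weaker moment conditions on the tours suffice for consistency in probability [Glynn and Iglehart, 1993]. The tours must still be identified.

*Remark 2.* None of the three hypotheses added to Harris ergodicity is necessary for (1). Brown, Rosenthal, and Zhou [2026, Theorem 2.1] show that, for a stationary Harris ergodic chain and $\pi$-integrable $g$, (1) holds if and only if its left side is bounded in probability. For square-integrable $g$ this is due to Chen [1999]. Neither the validity of (1) nor the value of $\gamma_g$ depends on the starting distribution [Meyn and Tweedie, 1993, Proposition 17.1.6].

To use Theorem 1 one has to (i) construct a minorization, (ii) prove a rate of convergence, and (iii) verify a moment condition. Much effort has gone into lightening these tasks. Batch means and lag-window estimators do not use the tours, and their strong consistency has been derived from strong approximations by Damerdji [1994], Jones, Haran, Caffo, and Neath [2006], Bednorz and Łatuszyński [2007], Flegal and Jones [2010], Vats, Flegal, and Jones [2019], and Banerjee and Vats [2022]. For Markov chains, these results ask for geometric or polynomial ergodicity and more than two moments, and they tie the batch size to both. Wu [2009] works with a quantitative dependence measure instead. Berg and Song [2023] need only two moments, but assume reversibility and geometric ergodicity.

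Without a rate, the known conclusions are weaker. Atchadé [2016] gives valid intervals of fixed sample size for reversible chains, using an estimator that is not consistent. Subsampling needs only strong mixing, but yields convergence in probability or in mean square [Carlstein, 1986; Politis and Romano, 1994]. The usual passage to almost sure convergence uses the Borel–Cantelli lemma, and this is where a rate enters.

We show that (i), (ii) and (iii) can all be dropped. There is a simple estimator, computed from the numbers $g(X_j)$ alone, that **for every Harris ergodic chain and every integrable $g$ converges with probability 1 to $\gamma_g$ if (1) holds, and to $\infty$ if it does not**. The first half of this statement does not even need the Markov property. It holds **for every strongly mixing stationary sequence that satisfies a $\sqrt n$-CLT**, with no mixing rate and no moment condition. The main tool is an ergodic theorem for strongly mixing sequences in which the function being averaged changes with the sample size.

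Section 2 defines the estimator and states these results, and Section 3 proves them. In Section 4 we show that ordinary batch means can fail under the same hypotheses, and that no estimator at all is strongly consistent if strong mixing is weakened to ergodicity.

## 2 Batch Differences, Mixing, and the Central Limit Theorem

Let $(Y_j)_{j\in\mathbb Z}$ be a strictly stationary sequence, and put

$$\alpha(n)=\sup\big\{|\Pr(A\cap B)-\Pr(A)\Pr(B)| : A\in\sigma(Y_j,\,j\le0),\ B\in\sigma(Y_j,\,j\ge n)\big\}.$$

The sequence is *strongly mixing* if $\alpha(n)\to0$. Every function of a stationary Harris ergodic chain is strongly mixing, because

$$\alpha(n)\le\beta(n):=\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)\to0 .$$

So is every function of a stationary chain with $\|P^n-\pi\|_{L^2(\pi)}\to0$ [Bradley, 2005]. This covers samplers on function spaces that are not irreducible [Hairer, Stuart, and Vollmer, 2014].

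Suppose that real values $Y_0,\dots,Y_{n-1}$ have been observed; in MCMC, $Y_j=g(X_j)$. For a batch size $b\le n/2$ define

$$S_{j,b}=Y_j+\dots+Y_{j+b-1},\qquad D_{j,b}=\frac{S_{j+b,b}-S_{j,b}}{\sqrt{2b}} .$$

Differencing adjacent batches removes the unknown mean. Let $c\approx0.6745$ be the upper quartile of $\mathrm N(0,1)$, and set

$$\hat\gamma_{n,b}=c^{-1}\,\operatorname{median}\{|D_{j,b}|:0\le j\le n-2b\}. \tag{2}$$

This takes $O(n)$ operations to compute. It is the overlapping version of an estimator that Wu and Zhao [2007] used in trend estimation, under quantitative dependence and moment conditions.

Throughout, $\ell_n$ is any sequence tending to infinity, however slowly, and ranges of batch sizes are assumed nonempty. Our first main result is the following.

**Theorem 2.** *Let $(Y_j)$ be a real, strictly stationary, strongly mixing sequence. Suppose that $(S_{0,n}-n\mu)/\sqrt n\xrightarrow{d}\mathrm N(0,\gamma^2)$ for some $\mu\in\mathbb R$ and $0\le\gamma<\infty$. Then for every $0<\nu<1$,*

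$$\max_{\ell_n\le b\le n^\nu}|\hat\gamma_{n,b}-\gamma|\to0\quad\text{with probability 1}.$$

Thus $b=\lfloor\sqrt n\rfloor$ always works. Because the convergence is uniform, the batch size may also be chosen from the data, by any rule that keeps it in the stated range.

For Harris ergodic chains we can describe the estimator without assuming a CLT. Set $\gamma_g=\infty$ when (1) fails.

**Theorem 3.** *Let $\Phi$ be Harris ergodic with any starting distribution, let $E_\pi|g|<\infty$, and let $u_n=o(n/\log n)$. With probability 1,*

$$\hat\gamma_{n,b}\to\gamma_g\in[0,\infty]\quad\text{uniformly in }\ell_n\le b\le u_n .$$

In particular, the estimator has a finite limit exactly when the CLT holds.

Theorem 3 also justifies sequential stopping. Let $\hat\gamma_n=\hat\gamma_{n,b_n}$, where $b_n\in[\ell_n,u_n]$ may depend on $X_0,\dots,X_{n-1}$. Fix $z>0$, $0<\kappa<1$, and an $n_0$ large enough for the estimator below to be defined. Put

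$$T(\varepsilon)=\inf\big\{n\ge n_0:\ z\,\hat\gamma_{\lfloor\kappa n\rfloor}/\sqrt n+1/n\le\varepsilon\big\}.$$

**Corollary 1.** *In the setting of Theorem 3, suppose that $0<\gamma_g<\infty$. As $\varepsilon\downarrow0$, $\varepsilon^2T(\varepsilon)\to z^2\gamma_g^2$ with probability 1, and*

$$\Pr\big(|\bar g_{T(\varepsilon)}-E_\pi g|\le\varepsilon\big)\to\Pr\big(|\mathrm N(0,1)|\le z\big).$$

Glynn and Whitt [1992] take $\kappa=1$ and assume a functional CLT. Taking $\kappa<1$ lets us manage with the ordinary CLT, at no first-order cost in run length.

We now state the ergodic theorem behind Theorem 2. Let $\theta$ be the shift, so that $Y_j\circ\theta=Y_{j+1}$. Say that $f$ has *span* $b$ if it is a measurable function of $Y_0,\dots,Y_{b-1}$ with values in $[0,1]$. For such an $f$, and for a finite family $\mathcal F$ of them, write

$$A_nf=\frac1n\sum_{j=0}^{n-1}f\circ\theta^j,\qquad G_n(\mathcal F)=\max_{f\in\mathcal F}|A_nf-Ef| .$$

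**Theorem 4.** *Let $(Y_j)$ be strictly stationary and strongly mixing, with values in any measurable space. For $k\ge1$ let $\mathcal F_k$ be a family of functions of span $2^k$, with $|\mathcal F_k|$ bounded by a polynomial in $k$. Then for every $\lambda>1$,*

$$\sup_{n\ge2^{\lambda k}}G_n(\mathcal F_k)\to0\quad\text{with probability 1 as }k\to\infty .$$

The classical ergodic theorem for a sequence of functions [Maker, 1940] requires the functions to converge almost surely, which normalized batch sums do not. Theorem 4 requires no relation between the families $\mathcal F_k$. It therefore applies to statistics other than averages, such as quantiles and ratios.

**Corollary 2.** *Let $(Y_j)$ be as in Theorem 4, and let $t_b$ be real statistics with $\sqrt b\,\{t_b(Y_0,\dots,Y_{b-1})-\tau\}\xrightarrow{d}\mathrm N(0,\sigma^2)$. Let $I_{n,b}$ be the interquartile range of $\{t_b(Y_j,\dots,Y_{j+b-1}):0\le j\le n-b\}$, and let $0<\nu<1$. With probability 1, $\sqrt b\,I_{n,b}/(2c)\to\sigma$ uniformly over the powers of two $b\in[\ell_n,n^\nu]$.*

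*Remark 3.* For a single deterministic sequence of batch sizes, convergence in probability in Theorem 2 and Corollary 2 follows from the argument of Politis and Romano [1994]. What is new is that the convergence is almost sure and uniform in $b$. We claim no rate of convergence and no efficiency for (2).

*Remark 4.* The proof of Theorem 2 shows that the empirical distribution of the $D_{j,b}$ converges weakly to $\mathrm N(0,\gamma^2)$. The median can therefore be replaced there by any scale functional that is weakly continuous at that law. Under a multivariate CLT, applying (2) to sums and differences of coordinates gives a strongly consistent estimate of each entry of the covariance matrix.

## 3 Proof of the Main Results

In Lemmas 1 and 2, $(Y_j)$ is as in Theorem 4. We will use repeatedly that, for $0\le f\le1$,

$$|A_n(f\circ\theta^s)-A_nf|\le s/n,\qquad\text{and hence}\qquad|A_nA_mf-A_nf|\le m/n. \tag{3}$$

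It follows that

$$G_n(\mathcal F)\le A_n\big[G_m(\mathcal F)\big]+m/n. \tag{4}$$

If the members of $\mathcal F$ have span $b\le m$, then $G_m(\mathcal F)$ has span $2m$.

The first lemma takes the place of Borel–Cantelli. The means $Ef_k$ in it are small but need not be summable. Summability is required only of numbers $L_k^{-1/2}$ that we are free to choose.

**Lemma 1.** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $f_1,f_2,\dots$ be a finite or infinite sequence, where $f_k$ has span $b_k$ and $Ef_k\le\delta$. Let $L_k$ be positive integers with $\sum_kL_k^{-1/2}\le\delta$. Then*

$$E\Big[\sup_k\ \sup_{n\ge8^{L_k}b_k}A_nf_k\Big]\le\varepsilon .$$

*Proof.* We first find, for each $k$, a scale on which past and future averages of $f_k$ nearly agree. This is the energy argument used in quantitative mean ergodic theorems [see Avigad, Gerhardy, and Towsner, 2010]. Since $A_{2m}f=\frac12\{A_mf+(A_mf)\circ\theta^m\}$, the parallelogram law gives

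$$\|A_mf-(A_mf)\circ\theta^m\|_2^2=4\big(\|A_mf\|_2^2-\|A_{2m}f\|_2^2\big).$$

Take $f=f_k$ and sum over $m=2^jb_k$, $L_k\le j<2L_k$. The sum telescopes and is at most 4, so the left side is at most $4/L_k$ for one such $m$. Call it $m_k$, and put

$$Z_k=A_{m_k}f_k,\qquad Z_k'=Z_k\circ\theta^{-3m_k}.$$

By stationarity and the triangle inequality, $E|Z_k-Z_k'|\le6L_k^{-1/2}$. Every $Z_k$ depends only on $Y_j$ with $j\ge0$. Since $Z_k$ has span $2m_k$ and $m_k\ge L_k\ge\delta^{-2}$, every $Z_k'$ depends only on $Y_j$ with $j\le-\lceil\delta^{-2}\rceil$.

Next,

$$\int_0^\infty\sum_k\Pr\big(\{Z_k>t\}\,\triangle\,\{Z_k'>t\}\big)\,dt=\sum_kE|Z_k-Z_k'|\le6\delta .$$

So we can fix $t\in[\sqrt\delta,2\sqrt\delta]$ at which the integrand is at most $6\sqrt\delta$. Let

$$U_K=\bigcup_{k\le K}\{Z_k>t\},\qquad U_K'=\bigcup_{k\le K}\{Z_k'>t\},\qquad p_K=\Pr(U_K).$$

Then $\Pr(U_K\triangle U_K')\le6\sqrt\delta$ for every $K$. These two events are nearly equal, and by strong mixing they are also nearly independent:

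$$p_K-6\sqrt\delta\le\Pr(U_K\cap U_K')\le p_K(p_K+6\sqrt\delta)+\alpha(\lceil\delta^{-2}\rceil).$$

Therefore

$$p_K(1-p_K)\le\eta:=12\sqrt\delta+\alpha(\lceil\delta^{-2}\rceil). \tag{5}$$

Take $\delta$ so small that $\eta<3/16$. By (5), no $p_K$ lies in $[1/4,3/4]$. But $p_0=0$, and

$$0\le p_K-p_{K-1}\le\Pr(Z_K>t)\le\delta/t\le\sqrt\delta<1/2 ,$$

so the sequence $p_K$ cannot jump across that interval. Hence $p_K<1/4$ for all $K$, and (5) improves this to $p_K\le2\eta$. Consequently $Z=\sup_kZ_k$ satisfies $EZ^2\le t^2+2\eta\le4\delta+2\eta$.

Finally, if $n\ge8^{L_k}b_k$ then $m_k/n\le2^{-L_k}\le\delta^2$, and (3) gives $A_nf_k\le A_nZ+\delta^2$. By the $L^2$ maximal ergodic inequality, $\|\sup_nA_nZ\|_2\le2\|Z\|_2$. The expectation in the lemma is thus at most $2(4\delta+2\eta)^{1/2}+\delta^2$, which tends to 0 with $\delta$. □

**Lemma 2.** *Fix an integer $d\ge1$. As $R\to\infty$, $EG_n(\mathcal F)\to0$ uniformly over all $b$, all families $\mathcal F$ of at most $R^d$ functions of span $b$, and all $n\ge2^Rb$.*

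*Proof.* For integers $r\ge0$ and $L\ge1$, let $e_r(L)$ be the supremum of $EG_n(\mathcal F)$ over all $b$, all families of at most $L^r$ functions of span $b$, and all $n\ge16^{(r+1)L^3}b$. We show by induction on $r$ that $e_r(L)\to0$ as $L\to\infty$.

If $f$ has span $b$, then $|\mathrm{Cov}(f,f\circ\theta^j)|\le\alpha(L)$ for $j\ge(L+1)b$. Hence $\mathrm{Var}(A_nf)\le2(L+1)b/n+2\alpha(L)$, which settles the case $r=0$.

Now let $|\mathcal F|\le L^{r+1}$. Split $\mathcal F$ into at most $L$ families $\mathcal F^{(k)}$, each of size at most $L^r$. Put $m=16^{(r+1)L^3}b$ and $f_k=G_m(\mathcal F^{(k)})$. Each $f_k$ has span $2m$ and mean at most $e_r(L)$. With $L_k=L^3$ we have $\sum_kL_k^{-1/2}\le L^{-1/2}$. If $n\ge16^{(r+2)L^3}b$, then $n\ge8^{L_k}\cdot2m$, and by (4),

$$G_n(\mathcal F)\le\max_kA_nf_k+16^{-L^3}.$$

Lemma 1 and the induction hypothesis give $e_{r+1}(L)\to0$.

To finish, take $r=4d$ and $L=\lceil R^{1/4}\rceil$. Then $L^r\ge R^d$, and $16^{(r+1)L^3}\le2^R$ for large $R$. □

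*Proof of Theorem 4.* Let $\rho=\lambda^{1/3}$. Put

$$\mathcal G_i=\bigcup_{k\le\rho^i}\mathcal F_k,\qquad m_i=2^{\lceil\rho^{i+1}\rceil},\qquad f_i=G_{m_i}(\mathcal G_i).$$

The members of $\mathcal G_i$ have span $2^{\lfloor\rho^i\rfloor}$, and their number is bounded by a polynomial in $R_i=(\rho-1)\rho^i$. Lemma 2 gives $Ef_i\to0$.

The function $f_i$ has span $2m_i$. Set $L_i=i^3$, so that $\sum_iL_i^{-1/2}<\infty$ and $8^{L_i}\cdot2m_i\le2^{\rho^{i+2}}$ for large $i$. Lemma 1, applied to $(f_i)_{i\ge I}$, shows that

$$W_I=\sup_{i\ge I}\ \sup_{n\ge2^{\rho^{i+2}}}A_nf_i$$

satisfies $EW_I\to0$. Since $W_I$ is nonincreasing in $I$, it tends to 0 with probability 1.

If $\rho^{i-1}<k\le\rho^i$ and $n\ge2^{\lambda k}$, then $n\ge2^{\rho^{i+2}}$. By (4),

$$G_n(\mathcal F_k)\le G_n(\mathcal G_i)\le W_i+m_i2^{-\rho^{i+2}},$$

and the right side tends to 0. □

In the remaining proofs we write $D_b=D_{0,b}$, and $\hat F_{n,b}$ for the empirical distribution of $D_{0,b},\dots,D_{n-2b,b}$. Let $\mathcal T$ be the countable set of continuous, piecewise linear, compactly supported functions $\varphi:\mathbb R\to[0,1]$ with finitely many vertices, all rational. Convergence of the integrals of all $\varphi\in\mathcal T$ to those of a probability measure implies weak convergence to that measure. Note also that

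$$\Big|\int\varphi\,d\hat F_{n,b}-A_n[\varphi(D_b)]\Big|\le2b/n . \tag{6}$$

*Proof of Theorem 2.* Subtracting $\mu$ from every $Y_j$ does not change (2), so assume $\mu=0$. Let $N$ be standard normal.

We first check that

$$D_b\xrightarrow{d}\gamma N\quad\text{as }b\to\infty. \tag{7}$$

With $r=\lfloor\sqrt b\rfloor$, write $S_{b,b}=S_{b,r}+S_{b+r,b-r}$. By the CLT, $S_{b,r}/\sqrt b\to0$ in probability. Both $S_{0,b}/\sqrt b$ and $S_{b+r,b-r}/\sqrt b$ converge in law to $\gamma N$, and their joint distribution function differs from the product of its marginals by at most $\alpha(r)$. This proves (7).

Theorem 4 handles only a thin set of batch sizes at once, so we must interpolate. Fix $\varphi\in\mathcal T$ and an integer $q\ge1$. Constants $C$ below depend only on $\varphi$. For $k\ge q$ let $h=2^{k-q}$. Write each $b\in[2^k,2^{k+1})$ as $b=a+r$, where $a$ is one of the $2^q$ multiples of $h$ in that interval and $0\le r<h$. Then

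$$D_b=\sqrt{a/b}\;D_a+\frac{S_{2a,2r}-2S_{a,r}}{\sqrt{2b}} .$$

Let $\psi(x)=\min(1,|x|)$. Since $\varphi$ is Lipschitz with compact support and $a/b\ge1-2^{-q}$,

$$|\varphi(D_b)-\varphi(D_a)|\le C\big\{2^{-q}+\psi(2^{-k/2}S_{2a,2r})+\psi(2^{-k/2}S_{a,r})\big\}. \tag{8}$$

A single function controls all these remainders. Put

$$f_k=\frac1{4h}\sum_{i=1}^{4h}\psi(2^{-k/2}S_{0,i}).$$

For $0\le s\le2h$ we have $S_{0,s}=S_{0,s+i}-S_{s,i}$. Using the subadditivity of $\psi$ and averaging over $1\le i\le2h$ gives

$$\psi(2^{-k/2}S_{0,s})\le2f_k+2f_k\circ\theta^s .$$

Together with (8) and (3), this yields

$$\big|A_n[\varphi(D_b)]-A_n[\varphi(D_a)]\big|\le C\big(2^{-q}+A_nf_k+b/n\big). \tag{9}$$

For $i\le4h$ we have $2^{-k/2}\le2^{1-q/2}i^{-1/2}$. The CLT therefore gives

$$\limsup_kEf_k\le E\psi(2^{1-q/2}\gamma N)\le2^{1-q/2}\gamma .$$

Let $\mathcal F_{k+2}$ consist of $f_k$ and the $2^q$ functions $\varphi(D_a)$, all of which have span $2^{k+2}$. Fix $1<\lambda<1/\nu$. If $2^k\le b\le n^\nu$ and $k$ is large, then $n\ge2^{\lambda(k+2)}$. So Theorem 4, with (6), (7) and (9), shows that with probability 1,

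$$\limsup_{n\to\infty}\ \max_{\ell_n\le b\le n^\nu}\Big|\int\varphi\,d\hat F_{n,b}-E\varphi(\gamma N)\Big|\le C(2^{-q}+2^{-q/2}\gamma).$$

Let $q\to\infty$ and let $\varphi$ range over $\mathcal T$. Outside a single null set, $\hat F_{n,b_n}$ converges weakly to $\mathrm N(0,\gamma^2)$ for every sequence $b_n\in[\ell_n,n^\nu]$. Since $|\gamma N|$ has the unique median $c\gamma$, we get $\hat\gamma_{n,b_n}\to\gamma$. Now choose $b_n$ to attain the maximum in the theorem. □

*Proof of Corollary 2.* For each $\varphi\in\mathcal T$, apply Theorem 4 with $\mathcal F_k=\{\varphi(2^{k/2}(t_{2^k}-\tau))\}$. With probability 1, the empirical distribution of the values $\sqrt b\,(t_b\circ\theta^j-\tau)$ converges weakly to $\mathrm N(0,\sigma^2)$ along every admissible sequence of batch sizes. Its interquartile range is $\sqrt b\,I_{n,b}$. □

We turn to Harris ergodic chains. Spans now refer to the variables $X_j$, and $G_n$ is centered at stationary expectations. The next lemma replaces the regenerations of Theorem 1 by weights that are known to exist but never have to be computed. The idea of fixing a gap and letting the ergodic theorem dispose of the bad times is adapted from Marton and Shields [1994]; see also Shields [1996, Section III.2].

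**Lemma 3.** *Let $\Phi$ be Harris ergodic with any starting distribution. Let $\mathcal H_n$ be a family of at most $n$ functions of span $s_n$, where $s_n=o(n/\log n)$. Then $G_n(\mathcal H_n)\to0$ with probability 1.*

*Proof.* First let $\Phi$ be stationary and indexed by $\mathbb Z$. Fix $\varepsilon>0$ and choose $m$ with $\beta(m)\le\varepsilon$. Let $\Gamma(dx,dy)=\pi(dx)P^m(x,dy)$, and let $w(x,y)\in[0,1]$ be the density of $\Gamma\wedge(\pi\otimes\pi)$ with respect to $\Gamma$. Put $W=w(X_{-m},X_0)$. Then $EW=1-\beta(m)$. Since $w\,\Gamma\le\pi\otimes\pi$, the Markov property gives

$$E[Wf\mid X_j,\ j\le-m]\le Ef$$

for every $f$ of finite span.

Split $\{0,\dots,n-1\}$ into residue classes modulo $p=s_n+m$. If $f$ has span $s_n$, then within a class each term $(Wf)\circ\theta^j$ has conditional mean at most $Ef$ given the earlier terms. The Azuma–Hoeffding inequality gives

$$\Pr\big(A_n(Wf)>Ef+\varepsilon\big)\le p\exp\big(-2\varepsilon^2\lfloor n/p\rfloor\big).$$

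The right side is eventually smaller than any given power of $1/n$. So with probability 1, for all large $n$, we have $A_n(Wf)\le Ef+\varepsilon$ whenever $f$ or $1-f$ belongs to $\mathcal H_n$. Also $A_nf\le A_n(Wf)+A_n(1-W)$, and $A_n(1-W)\to\beta(m)$ by the ergodic theorem. Thus $\limsup_nG_n(\mathcal H_n)\le2\varepsilon$, which proves the stationary case.

By (3), the event $B=\{G_n(\mathcal H_n)\to0\}$ is shift invariant. Hence, for every $x$,

$$\Pr\nolimits_x(B)=\int P^j(x,dy)\Pr\nolimits_y(B)\to\Pr\nolimits_\pi(B)=1\quad\text{as }j\to\infty. \qquad\square$$

If (1) fails, Remark 2 says only that some mass escapes to infinity along some subsequence. We need all of the mass to escape along the whole sequence. The proof conditions on both ends of a block, as in Peligrad [2020].

**Lemma 4.** *Let $\Phi$ be stationary and Harris ergodic, and let $E_\pi|g|<\infty$. If (1) fails, then $|D_b|\to\infty$ in probability as $b\to\infty$.*

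*Proof.* Put $v_J=J^{-1}E\,\mathrm{Var}(S_{0,J}\mid X_0,X_J)\in[0,\infty]$. We first show that $\sup_Jv_J=\infty$.

Suppose not, and let $M_n=E[S_{0,n}\mid X_0,X_n]$. Then $S_{0,n}-M_n=O_p(\sqrt n)$. Let $m=\lfloor n^{1/4}\rfloor$ and $V_n=S_{m,n-2m}$. Since $g$ is integrable, $S_{0,n}-V_n=O_p(m)$, so $V_n-M_n=O_p(\sqrt n)$.

By the Markov property, the joint law of $X_0$, $(X_m,\dots,X_{n-m})$ and $X_n$ is within $2\beta(m)$ of the product of its three marginals. Hence the law of $(V_n,M_n)$ is within $2\beta(m)+\beta(n)$ of the product of its two marginals. So $V_n-M_n$ remains $O_p(\sqrt n)$ when $V_n$ and $M_n$ are made independent. For independent variables, and with $c_n$ a median of $M_n$,

$$\Pr(|V_n-c_n|>x)\le2\Pr(|V_n-M_n|>x).$$

We conclude that $S_{0,n}=c_n+O_p(\sqrt n)$.

Because $S_{0,2n}=S_{0,n}+S_{n,n}$, there is a constant $C$ with $|c_{2n}-2c_n|\le C\sqrt n$ for all $n$. The ergodic theorem gives $c_n/n\to E_\pi g$. Telescoping along $n,2n,4n,\dots$ yields

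$$|c_n/n-E_\pi g|\le C\sum_{i\ge0}(2^in)^{-1/2}.$$

Thus $\sqrt n(\bar g_n-E_\pi g)$ is bounded in probability. By the result quoted in Remark 2, (1) holds, which is a contradiction.

Now fix $J$ and $K>0$. Let $\Delta$ be the difference of two copies of $S_{0,J}$ that are conditionally independent given $(X_0,X_J)$, and put

$$w_K(X_0,X_J)=E\big[\Delta^2I(|\Delta|\le K)\mid X_0,X_J\big].$$

Since $\cos x\le1-x^2/3$ for $|x|\le1$, we have for $|s|\le1/K$

$$\big|E[e^{isS_{0,J}}\mid X_0,X_J]\big|^2=E[\cos s\Delta\mid X_0,X_J]\le\exp\{-s^2w_K(X_0,X_J)/3\}.$$

Let $r=\lfloor b/J\rfloor$. Condition on $X_0,X_J,\dots,X_{rJ}$ and on the whole path after time $rJ$. The first $r$ block sums of length $J$ are then independent, and the rest of $D_b$ is fixed. So for fixed $t$ and large $b$,

$$|Ee^{itD_b}|\le E\exp\Big\{-\frac{t^2}{12b}\sum_{j=0}^{r-1}w_K(X_{jJ},X_{(j+1)J})\Big\}.$$

The $J$-step chain is ergodic, so the right side tends to $\exp\{-t^2Ew_K/(12J)\}$. As $K\to\infty$, $Ew_K\uparrow2Jv_J$. Therefore $\limsup_b|Ee^{itD_b}|\le\exp(-t^2v_J/6)$ for every $J$ and every $t\ne0$, and so $Ee^{itD_b}\to0$ for $t\neq0$. Integrating in $t$ against the standard normal density gives $E\exp(-D_b^2/2)\to0$. □

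*Proof of Theorem 3.* For $\varphi\in\mathcal T$, apply Lemma 3 to $\mathcal H_n=\{\varphi(D_b):b\le u_n\}$. With (6), this shows that, with probability 1,

$$\max_{b\le u_n}\Big|\int\varphi\,d\hat F_{n,b}-E_\pi\varphi(D_b)\Big|\to0\quad\text{for all }\varphi\in\mathcal T .$$

If (1) holds, then so does (7), and we finish as in the proof of Theorem 2. If (1) fails, then $E_\pi\varphi(D_b)\to0$ by Lemma 4. Hence $\hat F_{n,b}([-K,K])\to0$ uniformly in $\ell_n\le b\le u_n$ for every $K$, and the medians in (2) tend to infinity uniformly. □

*Proof of Corollary 1.* Assume $E_\pi g=0$ and write $T=T(\varepsilon)$. The half-width $h_n=z\hat\gamma_{\lfloor\kappa n\rfloor}/\sqrt n+1/n$ satisfies $\sqrt n\,h_n\to z\gamma_g$ with probability 1. Thus $1/\varepsilon\le T<\infty$, and $h_T\le\varepsilon<h_{T-1}$ for small $\varepsilon$. It follows that $T/t\to1$ with probability 1, where $t=z^2\gamma_g^2/\varepsilon^2$.

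Choose $\delta_\varepsilon\to0$ with $\Pr(|T/t-1|>\delta_\varepsilon)\to0$. Let $T'=T$ if $|T/t-1|\le\delta_\varepsilon$, and $T'=\lfloor t\rfloor$ otherwise. Fix $\kappa<\kappa'<1$, and put $s=\lfloor\kappa't\rfloor$ and $m=\lfloor t^{1/4}\rfloor$. The event $\{T=n\}$ depends only on the first $\lfloor\kappa n\rfloor$ states. So for small $\varepsilon$, $T'$ is a function of $X_0,\dots,X_s$. Write

$$S_{0,T'}=S_{0,s}+S_{s,m}+S_{s+m,\,T'-s-m}.$$

The law of $X_s$ tends to $\pi$ in total variation, so the middle term is $o_p(\sqrt t)$.

Replacing $(X_{s+m},X_{s+m+1},\dots)$ by an independent stationary chain changes its joint law with $(X_0,\dots,X_s)$ by at most $E\|P^m(X_s,\cdot)-\pi\|$, which tends to 0. After this replacement, and given $X_0,\dots,X_s$, the last term is a stationary sum whose length is $(1-\kappa'+o(1))t$, uniformly in the conditioning. Applying (1) to the first and last terms gives $S_{0,T'}/\sqrt t\xrightarrow{d}\mathrm N(0,\gamma_g^2)$. Since $\Pr(T=T')\to1$ and $\varepsilon T/\sqrt t\to z\gamma_g$, the coverage statement follows. □

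## 4 The Roles of the Median and of Mixing

### 4.1 An Example in Which Batch Means Fails

Theorems 2 and 3 are false for the usual batch means estimator, even for a bounded function on a countable state space.

Let $H$ take values in $\{0,3,4,5,\dots\}$, with $\Pr(H\ge h)=1/(h\log^2h)$ for $h\ge3$. Then $EH<\infty$ and $\Pr(H=0)>0$. Concatenate independent tours of length $2H+1$. Set $v=0$ on the first step of a tour, $v=1$ on the next $H$ steps, and $v=-1$ on the last $H$ steps. Let the state record $H$, the position within the tour, and a fair sign $\zeta$ that is drawn afresh at each step. This chain is Harris ergodic. Take $g=2v+\zeta$.

The sum of $v$ over a complete tour is zero. Hence $\sum_{j<n}v_j=u(X_n)-u(X_0)$, where $u$ is the sum of $v$ over the earlier steps of the current tour. This difference is bounded in probability, so (1) holds with $E_\pi g=0$ and $\gamma_g=1$. By Theorem 3, the estimator (2) converges to 1.

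Now take $b=\lfloor n^\nu\rfloor$ for any $0<\nu<1$, and let $a=\lfloor n/b\rfloor$. The batch means estimator is

$$\hat\gamma^2_{\mathrm{BM}}=\frac b{a-1}\sum_{i=0}^{a-1}\big(S_{ib,b}/b-\bar g_n\big)^2 .$$

For small $\epsilon>0$, the first $\lfloor\epsilon n\rfloor$ complete tours end before time $n/2$ for all large $n$, with probability 1. The probability that none of them has $H\ge n/\log^4n$ is at most $\exp(-\epsilon'\log^2n)$ for some $\epsilon'>0$ and all large $n$, which is summable. So eventually at least $a/(2\log^4n)$ batches lie in a stretch where $v=1$, and each of these has mean at least 1. Since $\bar g_n\to0$, with probability 1 we have

$$\hat\gamma^2_{\mathrm{BM}}\ge\frac{b}{8\log^4n}$$

for all large $n$, and the right side tends to infinity. The same count shows that overlapping batch means diverges.

### 4.2 Ergodicity Is Not Enough

Theorem 2 needs no rate of mixing, so one may ask whether it needs mixing at all. It does, whatever estimator is used. The proof is a diagonal construction of a kind familiar from universal estimation [see Ornstein and Weiss, 1990].

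**Theorem 5.** *There are no measurable functions $e_n$ such that $e_n(Y_0,\dots,Y_{n-1})\to\gamma$ with probability 1 for every stationary ergodic sequence that has moments of all orders and satisfies $S_{0,n}/\sqrt n\xrightarrow{d}\mathrm N(0,\gamma^2)$ with $\gamma>0$.*

*Proof.* Suppose that such $e_n$ exist. Let $\xi$ be a sequence of independent standard normal variables. We construct increasing primes $p_k$ and stationary sequences $W^{(k)}$ with bounded partial sums, independent of each other and of $\xi$.

Given the first $k-1$ of these, put

$$r_k=k^2(1+p_1+\dots+p_{k-1})^2,\qquad a_k=2^{-k}r_k^{-1/2}.$$

Let $V$ be an independent stationary Markov chain on $\{-a_k,a_k\}$ that changes sign with probability $a_k^2/(3+a_k^2)$. Its asymptotic variance is 3. The sequence $U=\xi+\sum_{i<k}W^{(i)}+V$ is ergodic, as explained below, and satisfies the CLT with $\gamma=2$. So there is an $n_k\ge k$ with

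$$\Pr\big(e_{n_k}(U)\le3/2\big)\le2^{-k}. \tag{10}$$

Choose a prime $p_k=2h+1$ larger than $4n_k$ and than the earlier primes. Cut $\mathbb Z$ into blocks of length $p_k$, with a uniformly distributed offset. Declare each block *active* with probability $1/k$, independently. On an active block let $W^{(k)}$ equal

$$(V_0,\dots,V_{h-1},-V_0,\dots,-V_{h-1},0),$$

using a fresh copy of $V$. On the other blocks let $W^{(k)}=0$.

Because the primes are distinct, the shift acts ergodically on the first $k$ offsets. Given these offsets, $(\xi,W^{(1)},\dots,W^{(k)})$ is finitely dependent. This joint sequence is therefore ergodic, and it remains so when an independent mixing chain is adjoined. Since this holds for every $k$, the sequence

$$Y=\xi+\sum_{k\ge1}W^{(k)}$$

is stationary and ergodic. It has moments of all orders because $\sum_ka_k\le1$.

We check that $Y$ satisfies the CLT with $\gamma=1$. Let $r_k\le n<r_{k+1}$, and consider the contributions to $S_{0,n}$.

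- The $W^{(i)}$ with $i<k$ contribute at most $p_1+\dots+p_{k-1}\le\sqrt n/k$ in absolute value.
- Those with $i>k$ contribute at most $n\sum_{i>k}a_i\le2^{-k}\sqrt n$.
- $W^{(k)}$ contributes nothing unless $0$ or $n-1$ lies in an active block, which has probability at most $2/k$.

So $S_{0,n}/\sqrt n\xrightarrow{d}\mathrm N(0,1)$, and by assumption $e_n(Y)\to1$ with probability 1.

Let $B_k$ be the event that $0,\dots,n_k-1$ all lie among the first $h$ places of one active block of $W^{(k)}$. The $B_k$ are independent and $\Pr(B_k)\ge1/(4k)$, so infinitely many of them occur. Given $B_k$, the first $n_k$ terms of $\xi+\sum_{i\le k}W^{(i)}$ have the same law as those of the sequence $U$ in (10).

Conditionally on all the $W^{(i)}$, adding $\sum_{i>k}W^{(i)}$ translates a standard normal vector by a distance of at most $\sqrt{n_k}\sum_{i>k}a_i\le2^{-k}$. This changes its law by at most $2^{-k}$ in total variation. Thus

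$$\Pr\big(B_k\cap\{e_{n_k}(Y)\le3/2\}\big)\le2^{1-k}.$$

By the Borel–Cantelli lemma, $e_{n_k}(Y)>3/2$ infinitely often with probability 1. This contradicts $e_n(Y)\to1$. □

## References

Y. F. Atchadé. Markov chain Monte Carlo confidence intervals. *Bernoulli*, 22:1808–1838, 2016.

J. Avigad, P. Gerhardy, and H. Towsner. Local stability of ergodic averages. *Transactions of the American Mathematical Society*, 362:261–288, 2010.

A. Banerjee and D. Vats. Multivariate strong invariance principles in Markov chain Monte Carlo. arXiv:2211.06855, 2022.

W. Bednorz and K. Łatuszyński. A few remarks on "Fixed-width output analysis for Markov chain Monte Carlo" by Jones et al. *Journal of the American Statistical Association*, 102:1485–1486, 2007.

S. Berg and H. Song. Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *The Annals of Statistics*, 51:2440–2470, 2023.

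R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

A. Brown, J. S. Rosenthal, and Q. Zhou. Markov chain CLTs: Resolving open problems. arXiv:2609.07819, 2026.

E. Carlstein. The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *The Annals of Statistics*, 14:1171–1179, 1986.

X. Chen. Limit theorems for functionals of ergodic Markov chains with general state space. *Memoirs of the American Mathematical Society*, 139(664), 1999.

H. Damerdji. Strong consistency of the variance estimator in steady-state simulation output analysis. *Mathematics of Operations Research*, 19:494–512, 1994.

J. M. Flegal and G. L. Jones. Batch means and spectral variance estimators in Markov chain Monte Carlo. *The Annals of Statistics*, 38:1034–1070, 2010.

P. W. Glynn and D. L. Iglehart. Conditions for the applicability of the regenerative method. *Management Science*, 39:1108–1111, 1993.

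P. W. Glynn and W. Whitt. The asymptotic validity of sequential stopping rules for stochastic simulations. *The Annals of Applied Probability*, 2:180–198, 1992.

M. Hairer, A. M. Stuart, and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *The Annals of Applied Probability*, 24:2455–2490, 2014.

J. P. Hobert, G. L. Jones, B. Presnell, and J. S. Rosenthal. On the applicability of regenerative simulation in Markov chain Monte Carlo. *Biometrika*, 89:731–743, 2002.

G. L. Jones, M. Haran, B. S. Caffo, and R. Neath. Fixed-width output analysis for Markov chain Monte Carlo. *Journal of the American Statistical Association*, 101:1537–1547, 2006.

P. T. Maker. The ergodic theorem for a sequence of functions. *Duke Mathematical Journal*, 6:27–30, 1940.

K. Marton and P. C. Shields. Entropy and the consistent estimation of joint distributions. *The Annals of Probability*, 22:960–977, 1994.

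S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, London, 1993.

D. S. Ornstein and B. Weiss. How sampling reveals a process. *The Annals of Probability*, 18:905–930, 1990.

M. Peligrad. A new CLT for additive functionals of Markov chains. *Stochastic Processes and their Applications*, 130:5695–5708, 2020.

D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22:2031–2050, 1994.

P. C. Shields. *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society, Providence, 1996.

D. Vats, J. M. Flegal, and G. L. Jones. Multivariate output analysis for Markov chain Monte Carlo. *Biometrika*, 106:321–337, 2019.

W. B. Wu. Recursive estimation of time-average variance constants. *The Annals of Applied Probability*, 19:1529–1552, 2009.

W. B. Wu and Z. Zhao. Inference of trends in time series. *Journal of the Royal Statistical Society,* Series B, 69:391–410, 2007.
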